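# Reconciling Predictors Without Harming Any Decision Maker: Optimal Rates and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two predictors that disagree can be reconciled using fresh data, but the update may hurt those who act on the predictions. Known methods limit this harm to $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ samples. We show that the right dependence is logarithmic. For binary or scalar outcomes, we give an efficient algorithm that makes two predictors agree to within $\alpha$ on all but an $\eta$ fraction of the population. With probability $1-\delta$, it raises no decision maker's loss by more than $\epsilon$, whatever their bounded loss function. For small $\epsilon$ and $\delta$ it uses
$$\Theta\!\left(\frac{\ln(1/\epsilon)\,\ln(1/\delta)}{\alpha^3\eta}\right)$$
samples, which is optimal in all four parameters. The minimax harm from $n$ samples is therefore $\exp(-\Theta(\sqrt{\alpha^3\eta n}))$. For multi-class outcomes, we show that any finite family of losses can be protected with exactly zero harm. We also classify all nondegenerate families of yes/no decisions: the minimax harm is $e^{-\Theta(n)}$, $e^{-\Theta(\sqrt n)}$ or $n^{-\Theta(1)}$, according to an explicit geometric criterion.

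## 1 Introduction

A risk score usually serves many decision makers. A hospital network may publish one probability of sepsis for each patient, which every ward compares with its own treatment threshold. If the network holds two equally accurate models that score many patients differently, it faces *model multiplicity*. Roth et al. (2023) showed how to resolve such a conflict: fresh data can be used to improve both models until they nearly agree.

Du, Ngo and Wu (2024) observed that this update can make decisions worse. They asked for a reconciliation that increases neither the Brier score nor any downstream loss. Their algorithm, ReDCal, aims at this goal for a known finite list of losses, up to a tolerance $\epsilon$ that costs $\mathrm{poly}(1/\epsilon)$ samples.

We ask how small the harm can be made. For binary outcomes, later work on omniprediction protects all losses with $\tilde O(\epsilon^{-2})$ samples. This bound looks final, because estimating even one loss to accuracy $\epsilon$ takes $\epsilon^{-2}$ samples. It is in fact exponentially far from optimal.

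Two ideas lead to the improvement. First, approximate agreement lets each model move toward a common estimate and *stop short* of it. Every changed decision then has a predicted gain bounded away from zero. This protects any decision maker for whom many decisions change. It does not protect one whose threshold is crossed by a group too small to appear in the sample.

The second idea is a *gradual rollout*. We peel the population into layers, and roughly double the update probability from each layer to the next. A possible loss in one layer is paid for by a certified gain in the preceding layer. Only the outermost layer is unprotected, and it is updated with probability about $\epsilon$. There are $\ln(1/\epsilon)$ layers, each needing about $\ln(1/\delta)$ samples. We prove that this product is unavoidable.

**Overview of Paper.** Our contributions are as follows.

- In Section 2, we define the minimax harm. We show that it decays only polynomially for any method that merges the two models or returns fully deterministic ones.
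- In Section 3, we give the rollout algorithm and a matching lower bound for scalar outcomes and all decision makers at once. The outputs can be made deterministic outside an $\eta$ fraction of the population.
- In Section 4, we treat multi-class and vector outcomes. For finite loss families, we meet the no-harm requirement of Du et al. with no tolerance. For yes/no decisions, we prove that exactly three kinds of rate occur.

### 1.1 Related Work

**Model multiplicity.** The phenomenon was highlighted by Breiman (2001) and Marx et al. (2020). We use the agreement notion of Roth et al. (2023) and the no-harm requirement of Du et al. (2024).

**Calibration and omniprediction.** Multicalibration (Hébert-Johnson et al., 2018), decision calibration (Zhao et al., 2021) and omniprediction (Gopalan et al., 2022, 2023) produce predictors that serve many losses. For binary outcomes, replacing both models with one omnipredictor gives harm $\tilde O(n^{-1/2})$ (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). This is the best earlier guarantee for our problem that we know. With three or more classes, Rivkin et al. (2026) show that no finite sample lets one predictor compete with two others on all proper losses. This motivates our study of restricted families.

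Our algorithm starts from a calibrated reference predictor, built with known techniques. These are the minimax method of Gupta et al. (2022) and Noarov et al. (2023), and the heavy/light rounding discussed by Noarov and Roth (2026). The latter show that randomized predictions are unnecessary for optimal multicalibration. For our problem they are necessary.

**Improving safely on a baseline.** Thomas et al. (2015) study high-confidence improvement of a policy. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) show that an online learner can have very small regret to one designated strategy while competing with others. Those results concern a single objective. Our difficulty, and the source of the $\sqrt n$ in the exponent, is that one update must protect infinitely many objectives simultaneously.

## 2 Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean norm. Pairs $(x,y)$ are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\Omega$, with marginal $\mu$ on $\mathcal X$. The outcome space $\Omega$ is either the cube $[0,1]^d$ or the simplex $\{p\ge0:\sum_jp_j\le1\}\subset\mathbb R^d$, whose vertices encode $d+1$ classes. Thus $d=1$ covers binary classification and scalar regression. All our lower bounds use only vertex labels. As is customary, we do not discuss measurability.

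### 2.1 Model Evaluation

A predictor is a map $f:\mathcal X\to\Omega$, with Brier score $B(f)=\mathbb E\|f(x)-y\|^2$. A *reconciler* receives predictors $f_1,f_2$ and $n$ i.i.d. samples, and returns predictors $g_1,g_2$. The outputs may use a common random seed at prediction time. Expectations over a test point include this seed.

**Definition 2.1 (Agreement).** The outputs *$(\alpha,\eta)$-agree* if $\Pr[\|g_1(x)-g_2(x)\|>\alpha]\le\eta$.

This implies the decision-level agreement of Du et al. Their disagreement events with margin $O(\alpha\sqrt d)$ can occur only where $\|g_1-g_2\|>\alpha$.

### 2.2 Downstream Decision-Making Tasks and Loss Functions

A decision maker has finitely many actions and a loss $\ell(y,a)$ that is affine in $y$. Given a forecast $p$, they play $\pi_\ell(p)=\arg\min_a\ell(p,a)$, breaking ties by a fixed order. Let $L_\ell(f)=\mathbb E\,\ell(y,\pi_\ell(f(x)))$. We write $\mathcal L_{\rm all}$ for all such losses with values in $[0,1]$, with no bound on the number of actions.

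A *yes/no decision* is described by a halfspace $H=\{u_H>0\}$ or $H=\{u_H\ge0\}$, where $u_H(p)=\langle w,p\rangle-t$ and $\|w\|=1$. Acting pays $u_H(y)$, abstaining pays $0$, and the decision maker acts when the forecast lies in $H$. Hence
$$L_H(g)-L_H(f)=\mathbb E\big[u_H(y)\,(\mathbf 1_H(f(x))-\mathbf 1_H(g(x)))\big].\tag{1}$$
The complement $H^c$ has $u_{H^c}=-u_H$ and gives the same difference. For $d=1$ and a boundary point in $[0,1]$, a loss in $\mathcal L_{\rm all}$ also gives this difference.

**Definition 2.2 (Harm).** For a loss family $\mathcal L$, let
$$\mathrm{Harm}=\max_{i\in\{1,2\}}\max\Big\{0,\ B(g_i)-B(f_i),\ \sup_{\ell\in\mathcal L}\big(L_\ell(g_i)-L_\ell(f_i)\big)\Big\}.$$
A reconciler is *$(\alpha,\eta,\epsilon,\delta)$-safe* if, on every instance, with probability at least $1-\delta$ its outputs $(\alpha,\eta)$-agree and have $\mathrm{Harm}\le\epsilon$. Its *risk* is
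$$\sup_{\mathcal X,\mathcal D,f_1,f_2}\mathbb E\big[\mathrm{Harm}+\mathbf 1\{g_1,g_2\text{ do not }(\alpha,\eta)\text{-agree}\}\big].$$
The *minimax harm* $R_n(\mathcal L)$ is the infimum of the risk over reconcilers using $n$ samples.

The worst-affected decision maker is chosen after the sample is drawn. By Markov's inequality, risk below $\epsilon^2$ implies $(\alpha,\eta,\epsilon,\epsilon)$-safety for $\epsilon<1$.

Our lower bounds share one observation. If $f_2(x)=\mathbb E[y\mid x]$, then $B(g_2)-B(f_2)=\mathbb E\|g_2-f_2\|^2$. Outputs that agree and have harm at most $\epsilon$ therefore satisfy
$$\Pr\big[\|g_1(x)-f_2(x)\|>2\alpha\big]\le\eta+\epsilon/\alpha^2.\tag{2}$$

### 2.3 Calibration

A *reference predictor* $h$ takes values in a finite set $V\subset\Omega$ and may be randomized. For $v\in V$ and $\varphi:\mathcal X\to[0,1]$, define the mass and bias
$$\mu_v(\varphi)=\mathbb E[\varphi(x)\mathbf 1\{h(x)=v\}],\qquad b_v(\varphi)=\mathbb E[\varphi(x)\mathbf 1\{h(x)=v\}(y-v)].$$
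We identify sets with their indicators.

**Definition 2.3.** The predictor $h$ is *$(\gamma,\kappa)$-calibrated* on a family $\mathcal E$ of subsets of $\mathcal X$ if $\|b_v(E)\|_\infty\le\gamma\mu_v(E)+\kappa$ for all $v\in V$ and $E\in\mathcal E$.

**Lemma 2.4.** Let $\gamma\le1$ and $\delta\le1/2$. Let $V$ be a $(\gamma/22)$-net of $\Omega$ in $\ell_\infty$, and let $\mathcal E$ be a finite family generating a partition of $\mathcal X$ into $Z$ cells. Put $N=2d|V||\mathcal E|$. From $n$ samples one can compute an $h$ that is $(\gamma,O(\Lambda/(\gamma n)))$-calibrated on $\mathcal E$ with probability at least $1-\delta$, in either of two forms:

1. $h$ is randomized and $\Lambda=\ln(N/\delta)$.
2. $h$ is deterministic and $\Lambda=\ln(1/\delta)+\gamma^{-2}\ln^2(NZ)$.

The proof is in Appendix A.

### 2.4 Limitations of Prior Works

Omniprediction merges the two models, while Reconcile and ReDCal return deterministic predictors. Either choice forces polynomial harm.

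**Theorem 2.5.** Let $d=1$, $\mathcal L=\mathcal L_{\rm all}$ and $\alpha,\eta\le1/8$.

1. A reconciler that always returns $g_1=g_2$ has risk at least $1/(32\sqrt n)$.
2. A reconciler that always returns deterministic predictors has risk at least $1/(32n)^2$.

*Proof.* (1) Take one individual with $f_1=0$, $f_2=1$ and $y\sim\mathrm{Ber}(1/2\pm\Delta)$, where $\Delta=1/(8\sqrt n)$. Let $\pi$ be the probability that the common output exceeds $1/2$. The threshold $1/2$ suffers harm $\Delta(1-\pi)$ under the plus sign and $\Delta\pi$ under the minus sign. By Pinsker's inequality the two sample laws are within total variation $1/2$. The two expected harms therefore sum to at least $\Delta/2$.

(2) Let $\mathcal X=[1/4,1/2]$, $f_1(x)=x$ and $f_2=1$. Under $\mathcal D_0$, let $x$ be uniform and $y=1$. If the risk is at least $1/512$, we are done. Otherwise, with probability at least $1/2$ under $\mathcal D_0$, the outputs agree and have harm at most $1/256$. By (2) with $\alpha=\eta=1/8$, the set $\{x:g_1(x)>x\}$ then has mass at least $1/2$. Let $A$ be its leftmost part of mass $1/(16n)$.

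Let $\mathcal D_s$ mix $\mathcal D_0$ with an atom of weight $1/(2n)$ at $(s,0)$. Suppose $s\in A$, and apply (1) to $H=(s,\infty)$ under $\mathcal D_s$. The atom contributes at least $1/(8n)$. Only points of $A$ contribute negatively, so the harm is at least $1/(16n)$. As measures, $\mathcal D_s^n\ge\frac12\mathcal D_0^n$. Averaging over a uniform $s$ gives risk at least $\frac14(16n)^{-2}$. ∎

The first argument applies whenever the outputs must induce exactly the same actions. Some slack in the definition of agreement is therefore essential.

## 3 Safe Reconciliation for Decision Making

A *chain* is a family of sets totally ordered by inclusion. The individuals whose decisions we change will be described by finitely many chains, such as $\{x:f_1(x)\le t\}$ as $t$ varies. Lemma 2.4 leaves an additive error of order at least $1/n$ on such sets. We now make that error exponentially small by down-weighting a small part of the population. Proofs for this section are in Appendix B.

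### 3.1 The Rollout Procedure

Fix $M$ chains, an integer $J\ge1$, and $\gamma,\delta,V$ as in Lemma 2.4. Set
$$\Lambda=\begin{cases}\ln(1/\delta)+M\ln(dn|V|)&\text{for a randomized reference,}\\ \ln(1/\delta)+\gamma^{-2}M^2\ln^2(dn|V|)&\text{for a deterministic reference.}\end{cases}$$
Let $\kappa=C\Lambda/(\gamma n)$ for a large absolute constant $C$.

> **Algorithm 1: Rollout**
>
> **Input:** $M$ chains of subsets of $\mathcal X$, and a sample split into three equal parts.
>
> 1. **Cuts.** For each set $S$ in a chain, let $S^+$ be the union of all members of that chain that contain the same points of the first part as $S$. The *cuts* of the chain are these sets $S^+$ and $\emptyset$.
> 2. **Reference.** Let $\mathcal E$ consist of all sets $S_0\setminus(S_1\cup\dots\cup S_M)$, where $S_0$ is any cut and $S_k$ is a cut of chain $k$. Compute $h$ from the second part using Lemma 2.4.
> 3. **Peeling.** Let $\hat\mu_v$ be the empirical version of $\mu_v$ on the third part. For each $v$, set $E_v^0=\mathcal X$. For $j=0,\dots,J-1$, set $E_v^{j+1}=E_v^j\setminus(S_1\cup\dots\cup S_M)$, where $S_k$ is the largest cut of chain $k$ with $\hat\mu_v(E_v^j\cap S_k)\le18\kappa/\gamma$.
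> 4. **Update probabilities.** Set $\rho_v=\sum_{j=0}^J\lambda_j\mathbf 1_{E_v^j}$, where $\lambda_j=2^j/(2^{J+1}-1)$.
>
> **Output:** $h$ and $(\rho_v)_{v\in V}$.

**Theorem 3.1.** With probability at least $1-\delta$, the output of Algorithm 1 satisfies both of the following.

1. Few individuals are down-weighted:
$$\Pr[\rho_{h(x)}(x)<1]=O\big(|V|MJ\Lambda/(\gamma^2n)\big).$$
2. For every $v\in V$ and every set $S$ in any of the chains,
$$\|b_v(\rho_v\mathbf 1_S)\|_\infty\le2\gamma\,\mu_v(\rho_v\mathbf 1_S)+2^{-J}\mu_v(\mathcal X).$$

Given a *target map* $T:\Omega\times V\to\Omega$, the reconciled predictors are
$$g_i(x)=\begin{cases}T(f_i(x),h(x))&\text{with probability }\rho_{h(x)}(x),\\ f_i(x)&\text{otherwise.}\end{cases}\tag{3}$$

### 3.2 Optimal Sample Complexity for Scalar Outcomes

For $d=1$, let $T(p,v)$ be the point of $[v-\alpha/2,\,v+\alpha/2]$ closest to $p$.

**Theorem 3.2.** Let $d=1$ and $\alpha,\eta,\epsilon,\delta\in(0,1/2]$. Suppose that, for a large absolute constant $C$,
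$$n\ge C\,\frac{\ln(1/\epsilon)\ln(n/\delta)}{\alpha^3\eta}.$$
There is a reconciler using $\mathrm{poly}(n)$ arithmetic operations whose outputs, with probability at least $1-\delta$, satisfy the following for $i\in\{1,2\}$ and all $\ell\in\mathcal L_{\rm all}$.

1. The outputs $(\alpha,\eta)$-agree.
2. No decision maker loses more than $\epsilon$: $L_\ell(g_i)\le L_\ell(f_i)+\epsilon$.
3. Movement improves accuracy: $B(g_i)\le B(f_i)-\mathbb E(g_i-f_i)^2+\epsilon$.
4. Every decision maker nearly matches the better input: $L_\ell(g_i)\le\min_kL_\ell(f_k)+4\alpha+2\eta+3\epsilon$.

If $\ln(n/\delta)$ is replaced by $\ln(1/\delta)+\alpha^{-2}\ln^2n$ in the hypothesis, then both outputs can also be made deterministic, and within $\alpha$ of each other, on a set of mass at least $1-\eta$.

**Theorem 3.3.** Let $d=1$, $\alpha,\eta\le1/100$, $\epsilon\le\alpha^4\eta^2$ and $\delta\le\ln^{-4}(1/\epsilon)$. Every $(\alpha,\eta,\epsilon,\delta)$-safe reconciler for $\mathcal L_{\rm all}$ uses
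$$n=\Omega\!\left(\frac{\ln(1/\epsilon)\ln(1/\delta)}{\alpha^3\eta}\right)$$
samples.

If also $\delta\le\alpha\eta$, then $\ln n=O(\ln(1/\delta))$ at this sample size, so the two theorems match. Taking $\delta=\epsilon$ in both gives the minimax rate.

**Corollary 3.4.** For $d=1$, $\alpha,\eta\le1/100$ and $n\ge n_0(\alpha,\eta)$,
$$R_n(\mathcal L_{\rm all})=\exp\big(-\Theta(\sqrt{\alpha^3\eta\,n})\big),$$
with absolute implied constants.

**Remark 3.5.** Theorem 3.2 makes any model update safe. Let $f_1$ be a deployed model and $f_2$ a proposed replacement trained on separate data, for example by recalibration or retraining. Deploying $g_1$ costs no user more than $\epsilon$. It also gives every user the benefit of $f_2$ up to $O(\alpha+\eta+\epsilon)$.

## 4 Multi-class and Vector Outcomes

In this section, constants may depend on $d,\alpha,\eta$ and the loss family. Proofs are in Appendix C. We begin with the finite families considered by Du et al.

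**Theorem 4.1.** Let $\mathcal L$ be any finite loss family, with any numbers of actions, and let $\alpha,\eta\in(0,1]$. There is a reconciler with deterministic outputs that, with probability $1-e^{-\Omega(n)}$, achieves $(\alpha,\eta)$-agreement and $\mathrm{Harm}=0$.

For infinite families, the rate depends on how the decision boundaries meet. Let $\mathcal H$ be a nonempty family of halfspaces. By (1) we may take it to be closed under complements.

**Definition 4.2.** The family $\mathcal H$ is *nondegenerate* if there is $\tau>0$ such that each boundary hyperplane passes through the center of some closed ball of radius $\tau$ contained in $\Omega$.

It is *regular* if for every $s>0$ there is $r>0$ with the following property. Whenever finitely many members of $\mathcal H$ have a common point in $\Omega$, and each lies within distance $r$ of a point $q\in\Omega$, they have a common point in $\Omega$ within distance $s$ of $q$.

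Regularity excludes arbitrarily thin wedges. It is a uniform version of bounded regularity (Bauschke and Borwein, 1996). Any family with finitely many normal directions is regular (Lemma C.1). This includes finite families, and also all rules "act if $p_j>t$" and "act if $p_j-p_k>t$" with unknown thresholds $t$. In contrast, infinitely many boundaries through one interior point form an irregular family (Lemma C.3).

**Theorem 4.3 (Trichotomy).** Let $\mathcal H$ be nondegenerate. For all sufficiently small $\alpha,\eta>0$, as $n\to\infty$:

1. If $\mathcal H$ is finite, then $R_n(\mathcal H)=e^{-\Theta(n)}$.
2. If $\mathcal H$ is infinite and regular, then $R_n(\mathcal H)=e^{-\Theta(\sqrt n)}$.
3. If $\mathcal H$ is not regular, then $R_n(\mathcal H)=n^{-\Theta(1)}$.

## 5 Conclusion

For scalar outcomes, reconciliation can protect every decision maker at a sample cost logarithmic in the permitted harm, and a gradual rollout achieves the optimal cost. In higher dimensions, regularity determines whether yes/no decisions admit superpolynomially small harm.

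Three questions remain. We have not determined the exponent in the polynomial case. The constants in Section 4 may be exponential in $d$ or worse, and natural families may allow better ones. Finally, we have not classified infinite families with more than two actions when $d\ge2$.

## Appendix A. Proofs of Section 2: The Reference Predictor

We use two standard facts.

**(F1) Bernstein's inequality.** Let $\xi_k$ be independent with $|\xi_k|\le b$, and let $\gamma\in(0,1]$. With probability at least $1-2e^{-L}$,
$$\Big|\sum_k(\xi_k-\mathbb E\xi_k)\Big|\le\frac\gamma b\sum_k\mathbb E\xi_k^2+\frac{bL}\gamma.$$
This form follows from $e^z\le1+z+z^2$ for $|z|\le1$.

**(F2) The net theorem** (Blumer et al., 1989). Fix a class of VC dimension $k$. With probability at least $1-\delta$, every member containing none of $n$ i.i.d. points has mass $O((k\ln n+\ln(1/\delta))/n)$.

### A.1 Proof of Lemma 2.4

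After rescaling, we may assume that $V$ is a $\gamma$-net with $\gamma\le1/22$, and prove calibration with first parameter $22\gamma$. We may also use $3n$ samples and allow failure probability $O(\delta)$.

**Randomized reference.** For each of the $N$ tests $c=(v,E,u)$ with $u\in\{\pm e_1,\dots,\pm e_d\}$, and each distribution $\pi$ on $V$, put
$$z_c(\pi,x,y)=\pi(v)\mathbf 1_E(x)\big(\langle u,y-v\rangle-\gamma\big).$$
Let $\beta=\gamma/8$ and start with weights $\omega_c=1$. In round $k$, choose for each $x$ a distribution $\pi^k(x)$ with
$$\sum_c\omega_c\,z_c(\pi^k(x),x,y)\le0\qquad\text{for all }y\in\Omega.$$
It exists by the minimax theorem: the sum is affine in each of $\pi$ and $y$, and for a given $y$, the nearest net point makes every term nonpositive. The choice need only depend on the cell of $x$.

Multiply each $\omega_c$ by $1+\beta z_c^k$, where $z_c^k=z_c(\pi^k(x_k),x_k,y_k)$. The total weight never increases, so $\prod_k(1+\beta z_c^k)\le N$ for every $c$.

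Let $\mathbb E_k$ denote expectation given the earlier rounds. The product
$$\prod_k\frac{(1+\beta z_c^k)^{-1}}{\mathbb E_k[(1+\beta z_c^k)^{-1}]}$$
has mean one. With probability at least $1-\delta$ it is at most $N/\delta$ for all $c$. Using $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we obtain
$$\sum_k\big(\beta\,\mathbb E_kz_c^k-2\beta^2\,\mathbb E_k(z_c^k)^2\big)\le-\sum_k\ln\mathbb E_k[(1+\beta z_c^k)^{-1}]\le2\ln(N/\delta).$$
Draw $h(x)$ from $\frac1n\sum_k\pi^k(x)$. Since $z_c^2\le4\pi(v)\mathbf 1_E(x)$, dividing by $\beta n$ gives
$$\langle u,b_v(E)\rangle\le2\gamma\mu_v(E)+16\ln(N/\delta)/(\gamma n).$$

**Deterministic reference.** Put
$$L_0=\ln(4NZ),\quad L=\ln(1/\delta),\quad\theta=\frac{8L_0}{\gamma^2n},\quad\kappa_0=\frac{L+L_0^2/\gamma^2}{\gamma n}.$$
Apply (F1) to the first $n$ samples. There are at most $Z^k$ unions of $k$ cells. So with probability at least $1-\delta$, for every $k\ge1$, every union $A$ of $k$ cells and every $v$,
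$$|\hat\mu(A)-\mu(A)|\le\frac{\mu(A)}2+\frac{2(kL_0+L)}n,\qquad\big\|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_A(y-v)]\big\|_\infty\le\gamma\mu(A)+\frac{kL_0+L}{\gamma n}.\tag{4}$$

*Heavy cells.* Call a cell *heavy* if its empirical mass is at least $\theta$, and *light* otherwise. Assign each heavy cell a net point within $\gamma$ of its empirical label mean. Let $A$ be a union of $k$ heavy cells assigned $v$. Then $k\le\hat\mu(A)/\theta$, so (4) gives $\hat\mu(A)\le2\mu(A)+3L/n$ and
$$\|\mathbb E[\mathbf 1_A(y-v)]\|_\infty\le4\gamma\mu(A)+O(\kappa_0).$$

*Light cells.* Call a light cell *missed* if its true mass exceeds $4\theta$. The union $A$ of the $k$ missed cells has $\hat\mu(A)\le\mu(A)/4$ and $k\le\mu(A)/(4\theta)$. By (4), $\mu(A)\le11L/n$.

Using the second $n$ samples, build a randomized reference for the sets $E'=E\cap\{\text{light cells}\}$. Write $\bar\mu_v,\bar b_v$ for its mass and bias. Round it by drawing one value independently for each light cell.

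The contributions of the unmissed cells to $\mu_v(E')$, or to a coordinate of $b_v(E')$, are independent and bounded by $4\theta$. Their second moments sum to at most $4\theta\bar\mu_v(E')$. Apply (F1) with parameter $L_0$, and add the total mass of the missed cells. With probability at least $1/2$, for all $v$ and $E$,
$$\max\big\{|\mu_v(E')-\bar\mu_v(E')|,\ \|b_v(E')-\bar b_v(E')\|_\infty\big\}\le\gamma\bar\mu_v(E')+O(\kappa_0).$$
Then $\|b_v(E')\|_\infty\le6\gamma\mu_v(E')+O(\kappa_0)$. Together with the heavy cells, the rounding is $(6\gamma,O(\kappa_0))$-calibrated.

*Selection.* Draw $\lceil\log_2(1/\delta)\rceil$ roundings, so that one is calibrated in this sense with probability at least $1-\delta$. On the last $n$ samples, (F1) shows that with probability at least $1-\delta$, all candidates satisfy
$$|\hat\mu_v(E)-\mu_v(E)|\le\tfrac12\mu_v(E)+O(\kappa_0),\qquad\|\hat b_v(E)-b_v(E)\|_\infty\le\gamma\mu_v(E)+O(\kappa_0).$$
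Return the candidate minimizing $\max_{v,E}(\|\hat b_v(E)\|_\infty-14\gamma\hat\mu_v(E))$. The calibrated candidate scores $O(\kappa_0)$, so the returned one is $(22\gamma,O(\kappa_0))$-calibrated. ∎

## Appendix B. Proofs of Section 3: Safe Reconciliation

### B.1 Proof of Theorem 3.1

A chain remains a chain when all unions of its members are added, and the differences of sets in a chain have VC dimension at most two. The set $S^+\setminus S$ contains no point of the first part of the sample. Each chain has at most $n+2$ cuts, so $|\mathcal E|\le M(n+2)^{M+1}$ and $Z\le(n+2)^M$.

By (F2), Lemma 2.4 and (F1), the following hold with probability at least $1-\delta$, for all chain members $S$, all $v\in V$ and all $E\in\mathcal E$:
$$\mu(S^+\setminus S)\le\kappa,\qquad\|b_v(E)\|_\infty\le\gamma\mu_v(E)+\kappa,\qquad|\hat\mu_v(E)-\mu_v(E)|\le\tfrac12\mu_v(E)+\kappa.\tag{5}$$
The cuts of a chain are nested, so the intersection of any $E_v^j$ with any cut belongs to $\mathcal E$. Write $m=18\kappa/\gamma$.

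**Part 1.** By (5), each removed piece $E_v^j\cap S_k$ has $\mu_v$-mass at most $2(m+\kappa)$. There are $|V|MJ$ pieces, and $\rho_v=1$ on $E_v^J$.

**Part 2.** Fix $v$ and a nonempty chain member $S$. Define the slack
$$\sigma_j=2\gamma\mu_v(E_v^j\cap S)-\|b_v(E_v^j\cap S)\|_\infty.$$
By the triangle inequality, it suffices to show that $\sum_j\lambda_j\sigma_j\ge-2^{-J}\mu_v(\mathcal X)$. Comparing $S$ with $S^+$ in (5) gives
$$\sigma_j\ge\gamma\mu_v(E_v^j\cap S)-3\kappa.$$

Let $j^*$ be the largest index such that $S$ meets $E_v^{j^*}$. Then $\sigma_j=0$ for $j>j^*$, and $\sigma_{j^*}\ge-3\kappa$.

For $j<j^*$, the cut $S^+$ meets $E_v^{j+1}$. It is therefore larger than the cut removed from its chain at step $j$, which means that $\hat\mu_v(E_v^j\cap S^+)>m$. By (5),
$$\mu_v(E_v^j\cap S)\ge\tfrac23(m-\kappa)-\kappa,\qquad\text{and so}\qquad\sigma_j\ge6\kappa.$$

If $j^*\ge1$, then $\sum_j\lambda_j\sigma_j\ge6\kappa\lambda_{j^*-1}-3\kappa\lambda_{j^*}=0$. If $j^*=0$, the sum is $\lambda_0\sigma_0\ge-2^{-J}\mu_v(\mathcal X)$. ∎

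### B.2 Proof of Theorem 3.2

Let $U$ range over the rays $(t,\infty)$ and $[t,\infty)$ with $t\in[0,1]$. Use the four chains $\{f_i\in U\}$ and $\{f_i\notin U\}$ for $i=1,2$. Take
$$r=\alpha/2,\qquad\gamma=r/2,\qquad|V|=O(1/\alpha),\qquad J=\lceil\log_2(2/\epsilon)\rceil,$$
and define $g_i$ by (3). There are polynomially many tests and cells, and each minimax step is a $|V|\times2$ game. This gives the running time. Assume from now on that the conclusions of Theorem 3.1 hold.

**Agreement.** Under either hypothesis on $n$, with the corresponding reference, $\Pr[\rho_{h(x)}(x)<1]\le\eta$. Elsewhere both outputs lie within $r$ of $h(x)$, and they are deterministic there if $h$ is.

**Thresholds.** Fix $U$ with endpoint $t$, and consider the contribution of $\{h=v\}$ to $L_U(g_i)-L_U(f_i)$. There are three cases.

- If $v-r\notin U$ and $v+r\in U$, then $T(\cdot,v)$ preserves membership in $U$. The contribution is zero.
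- If $[v-r,v+r]\subseteq U$, let $S=\{f_i\notin U\}$. The contribution is $-|v-t|\,\mu_v(\rho_v\mathbf 1_S)-b_v(\rho_v\mathbf 1_S)$.
- If $[v-r,v+r]$ misses $U$, let $S=\{f_i\in U\}$. The contribution is $-|v-t|\,\mu_v(\rho_v\mathbf 1_S)+b_v(\rho_v\mathbf 1_S)$.

In the last two cases, Theorem 3.1 bounds the contribution by
$$-(|v-t|-r)\,\mu_v(\rho_v\mathbf 1_S)+2^{-J}\mu_v(\mathcal X).$$
Whenever the decision changes, $|v-t|-r=|g_i-t|$. Summing over $v$,
$$L_U(g_i)-L_U(f_i)\le2^{-J}-\mathbb E\big[\,|g_i-t|\;\mathbf 1\{\mathbf 1_U(g_i)\ne\mathbf 1_U(f_i)\}\big].\tag{6}$$

**General losses.** We use the threshold decomposition of Schervish (1989). For $\ell\in\mathcal L_{\rm all}$, let $a_0,\dots,a_K$ be the actions chosen as $p$ increases. Consecutive actions tie at a point $t_k$, so $\ell(y,a_k)-\ell(y,a_{k-1})=c_k(t_k-y)$, where $c_k\ge0$ is the drop in slope. All slopes lie in $[-1,1]$, so $\sum_kc_k\le2$. Thus, for suitable rays $U_k$ with endpoints $t_k$,
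$$\ell(y,\pi_\ell(p))=\ell(y,a_0)+\sum_kc_k(t_k-y)\mathbf 1_{U_k}(p).$$
By (6), the loss increases by at most $2^{1-J}\le\epsilon$.

**Brier score.** For $p,p',y\in[0,1]$,
$$(p'-y)^2-(p-y)^2=2\int_0^1(t-y)\big(\mathbf 1\{p'>t\}-\mathbf 1\{p>t\}\big)\,dt.\tag{7}$$
Integrating (6) gives part 3.

**Comparison with the other model.** Consider $L_U(g_1)-L_U(g_2)$. The second branch of (3) contributes at most $\eta$ in absolute value. In the first branch, the decisions can differ only for $v$ in the first case above. There $|t-v|\le r$, and the contribution is
$$\mathbb E\big[\rho_v\mathbf 1\{h=v\}(t-y)(\mathbf 1_U(f_1)-\mathbf 1_U(f_2))\big].$$
By Theorem 3.1, its absolute value is at most $2(2r+2^{-J})\mu_v(\mathcal X)$. Hence $|L_U(g_1)-L_U(g_2)|\le\eta+2\alpha+\epsilon$. The threshold decomposition and part 2 now give part 4. ∎

### B.3 Proof of Theorem 3.3

The following lemma shows that every safe reconciler must roll out gradually. We state it in any dimension for later use.

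A *ladder of height $W$ and gap $\Delta$* consists of:

- halfspaces $H_1,\dots,H_W$ whose intersections with $\Omega$ increase;
- points $p_k\in\Omega\cap H_k\setminus H_{k-1}$, where $H_0=\emptyset$;
- label distributions $P,P'$ with means $q,q'$, such that $-2\Delta\le u_{H_k}(q)\le-\Delta$ and $u_{H_k}(q')\ge\Delta$ for all $k$.

Ladders are *separated* if each halfspace of one contains all or none of the points $p_1,\dots,p_W,q$ of any other.

**Lemma B.1.** Suppose the protected decisions include $K$ separated ladders of height $W$ and gap $\Delta>2\alpha$, each with $\chi^2(P\|P')\le\chi$. Suppose also that
$$\eta\le\tfrac14,\qquad\epsilon\le\tfrac12\alpha^2\eta,\qquad K3^W\epsilon\le\eta\Delta,\qquad\delta\le(4W)^{-4}.$$
Then every $(\alpha,\eta,\epsilon,\delta)$-safe reconciler uses $n\ge KW\ln(1/\delta)/(8\eta\chi)$ samples.

*Proof.* Suppose $n$ is smaller. Index the ladders by $j$. Give each individual $(j,k)\in[K]\times[W]$ mass $4\eta/(KW)$, and set $f_1(j,k)=p_{j,k}$ and $f_2(j,k)=q_j$. Put the remaining mass on one individual with $f_1=f_2=y=0$. Under $\mathcal D_0$, the labels at $(j,k)$ follow $P_j$. The alternative $\mathcal D_{j,k}$ changes only the labels at $(j,k)$, to $P'_j$.

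Define the following function of the output:
$$m_{j,k}=\Pr\big[x\in\{j\}\times[k],\ g_1(x)\notin H_{j,k}\big],\qquad m_{j,0}=0.$$
Evaluate (1) for $f_1$, $g_1$ and $H=H_{j,k}$ under $\mathcal D_{j,k}$. Outside $\{j\}\times[k]$, the forecast $f_1$ and the true mean lie on the same side of $H$, so the contribution is nonnegative. Leaving $H$ costs at least $\Delta$ at $(j,k)$, and gains at most $2\Delta$ on $\{j\}\times[k-1]$. The mass that leaves $H$ in the latter set is at most $m_{j,k-1}$. Therefore
$$\mathrm{Harm}\ge\Delta(m_{j,k}-3m_{j,k-1}).$$

So the event $F_{j,k}=\{m_{j,k}>3m_{j,k-1}+\epsilon/\Delta\}$ has probability at most $\delta$ under $\mathcal D_{j,k}$. By Cauchy–Schwarz, its probability under $\mathcal D_0$ is at most
$$\sqrt{\delta\,\big(1+4\eta\chi/(KW)\big)^n}\le\delta^{1/4}.$$
If none of $F_{j,1},\dots,F_{j,W}$ occurs, then $m_{j,W}\le3^W\epsilon/(2\Delta)$. In any case $m_{j,W}\le4\eta/K$. Thus, under $\mathcal D_0$,
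$$\mathbb E\sum_jm_{j,W}\le\eta/2+4\eta W\delta^{1/4}\le3\eta/2.$$

On the other hand, every point within $2\alpha$ of $q_j$ lies outside $H_{j,W}$. By (2), with probability at least $1-\delta$ we have $\sum_jm_{j,W}\ge4\eta-3\eta/2=5\eta/2$. This contradicts the previous bound. ∎

To prove Theorem 3.3, set
$$\Delta=3\alpha,\qquad K=\lfloor1/(10\Delta)\rfloor,\qquad W=\lfloor\ln(1/\epsilon)/4\rfloor,\qquad c_j=1/4+4\Delta j.$$
Take $p_{j,k}=c_j+k\Delta/W$ and $H_{j,k}=(-\infty,p_{j,k}]$. Let $P_j=\mathrm{Ber}(c_j+2\Delta)$ and $P'_j=\mathrm{Ber}(c_j-\Delta)$. These are separated ladders. All means lie in $[1/4,3/4]$, so we may take $\chi=48\Delta^2$. Since $3^W\epsilon\le\sqrt\epsilon\le\alpha^2\eta$, the hypotheses of Lemma B.1 hold, and the bound follows. ∎

## Appendix C. Proofs of Section 4: Multi-class and Vector Outcomes

### C.1 Geometry of Regular Families

A point $q$ is within distance $r$ of $H$ exactly when $u_H(q)\ge-r$. We also use a *segment property*: if $p\in H$ and $z$ lies in the closure of $H$, then $(1-\lambda)z+\lambda p\in H$ for all $\lambda\in(0,1]$.

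**Lemma C.1.** A family with finitely many normals is regular.

*Proof.* Hoffman (1952) bounds the distance from a point to a nonempty polyhedron by a constant times its largest constraint violation. The constant depends only on the set of normals. Apply this to the intersection of $\Omega$ with the closures of the given halfspaces, and then use the segment property. ∎

The next lemma replaces the clipping map of Section 3.2.

**Lemma C.2 (Safe targets).** Let $\mathcal H$ be regular. For each $s>0$ there are $r(s)\in(0,s)$ and a map $T_s:\Omega\times\Omega\to\Omega$ such that $\|T_s(p,v)-v\|\le s$ and, for all $H\in\mathcal H$,
$$p\in H\ \text{ and }\ T_s(p,v)\notin H\quad\Longrightarrow\quad u_H(v)<-r(s).$$

*Proof.* Take $r(s)<s$ from regularity at distance $s/2$. Consider all $H\ni p$ with $u_H(v)\ge-r(s)$. Any finitely many of them have a common point in $\Omega$ within $s/2$ of $v$. By compactness, all their closures share such a point $z$. Let $T_s(p,v)=(1-\lambda)z+\lambda p$ with $\lambda=\min\{1,s/(2\sqrt d)\}$. By the segment property, this point lies in each of these halfspaces. ∎

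**Lemma C.3 (Chains).** A nondegenerate regular family splits into finitely many classes such that any $H,H'$ in one class are nested on $\Omega$ and satisfy $\sup_\Omega|u_H-u_{H'}|\le\tau/6$.

*Proof.* Take $r$ from regularity at distance $\tau/3$. The parameters $(w,t)$ are bounded. So we can form finitely many classes within which $\|w-w'\|\le1$ and $\sup_\Omega|u_H-u_{H'}|\le\min\{r,\tau/6\}$.

Suppose $H,H'$ in one class are not nested on $\Omega$. Then the gradient $e=w-w'$ of $D=u_H-u_{H'}$ is nonzero, and both $H\setminus H'$ and $H'\setminus H$ meet $\Omega$. Any $q\in\partial H\cap\Omega$ is within $r$ of $H$, $H'$ and their complements. By regularity, within $\tau/3$ of $q$ there is a point with $D\ge0$ and a point with $D\le0$. Hence $|D(q)|\le\tau\|e\|/3$.

However, $\langle e,w\rangle=\|e\|^2/2\le\|e\|/2$, so the component of $e$ parallel to $\partial H$ has norm at least $\|e\|/2$. The set $\partial H\cap\Omega$ contains a disc of radius $\tau$, on which $D$ varies by at least $\tau\|e\|$. This is a contradiction. ∎

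### C.2 Proof of Theorem 4.1

For each $\ell\in\mathcal L$ and each ordered pair of actions $(a,a')$, consider the set of forecasts at which $a$ is preferred to $a'$, including tie-breaking. Let $\mathcal H$ collect those sets that are halfspaces. It is finite, hence regular.

Choose $s\in(0,\alpha/4)$ with $(\alpha/4-s)^2\ge4s^2+2\sqrt d\,s$. Partition $\Omega$ into finitely many pieces of diameter at most $s$, none of which is split by a member of $\mathcal H$. Fix a representative in each piece. Group individuals by the pair of pieces containing $f_1(x)$ and $f_2(x)$, and let $G$ be the number of pairs.

Call a group *large* if its empirical mass is at least $\eta/(2G)$. By Hoeffding's inequality, the following hold with probability $1-e^{-\Omega(n)}$. The other groups have total mass at most $\eta$. On each large group, the empirical label mean $v$ is within $r(s)$ of the true mean $\bar y$.

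On a large group with representatives $p_1,p_2$, set $g_i=T_s(p_i,v)$ if $\|p_i-v\|>\alpha/4$. In all other cases keep $g_i=f_i$. On large groups both outputs lie within $\alpha/2$ of $v$, so the outputs agree.

Consider a group on which $f_i$ is changed. Its conditional Brier score falls by at least
$$\|p_i-\bar y\|^2-\|g_i-\bar y\|^2-2\sqrt d\,s\ge(\alpha/4-s)^2-4s^2-2\sqrt d\,s\ge0.$$
For each $\ell$, the old action $a$ and the new action $a'$ are constant on the group. If they differ, the halfspace $H$ of the pair $(a,a')$ contains $p_i$ but not $g_i$. Lemma C.2 gives $u_H(v)<-r(s)$, and so $u_H(\bar y)<0$. Since $u_H$ is a positive multiple of $\ell(\cdot,a')-\ell(\cdot,a)$, the new action is strictly better on this group. ∎

### C.3 Proof of Theorem 4.3

Harm is always bounded by a constant. So the upper bound in case 1 follows from Theorem 4.1.

**Lower bounds in cases 1 and 2.** Take a class from Lemma C.3, choosing an infinite one in case 2. Fix a member $H$ with normal $w$, and let $q_0\in\partial H$ be the center of its ball. Set
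$$q=q_0-\tau w/2,\qquad q'=q_0+\tau w/2,\qquad\Delta=\tau/3.$$
Both points are interior. They are therefore the means of distributions $P,P'$ with full support on the vertices of $\Omega$, and $\chi^2(P\|P')<\infty$.

Distinct nondegenerate halfspaces have distinct intersections with $\Omega$. So any $W$ members of the class form a ladder with these $P,P'$ and $\Delta$. Let $\alpha<\tau/6$ and $\eta\le1/4$, and apply Lemma B.1 with $K=1$ and $\delta=\epsilon$ small.

In case 1, taking $W=1$ gives $n=\Omega(\ln(1/\epsilon))$. In case 2, taking $W=\lfloor\ln(1/\epsilon)/4\rfloor$ gives $n=\Omega(\ln^2(1/\epsilon))$. Since $R_n<\epsilon^2$ implies safety, we get $R_n\ge e^{-O(n)}$ and $R_n\ge e^{-O(\sqrt n)}$ respectively.

**Upper bound in case 2.** We construct a target map whose changed decisions are described by finitely many chains. Split $\mathcal H$ into $G$ classes by Lemma C.3. Put
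$$s_0=\frac{\alpha^2}{24\sqrt d},\qquad s_{j+1}=r(s_j),\qquad\gamma=\frac{s_{G+1}}{2\sqrt d}.$$
Fix a $(\gamma/22)$-net $V$ and a finite partition of $\Omega$ into pieces of diameter at most $s_0$.

*The target map.* If $\|p-v\|\le\alpha/2$, set $T(p,v)=p$. Otherwise define the *depth* of a class as the supremum of $-u_H(v)$ over its members $H\ni p$. At least one of the $G+1$ intervals $(s_{j+1},s_j]$, $0\le j\le G$, contains no depth. Take the first such $j$ and set $T(p,v)=T_{s_j}(p,v)$.

In the second situation, call a class *active* if its depth exceeds $s_j$. The *type* of $(p,v)$ records $j$, the active classes, and the piece containing $p$. There are finitely many types.

*The chains.* Fix $v$, and let $Q$ be the set of points $p$ of one type. For $H\in\mathcal H$, put
$$Q_H=\{p\in Q:\ p\in H,\ T(p,v)\notin H\}.$$
If $Q_H\neq\emptyset$, then $-u_H(v)>s_{j+1}$ by Lemma C.2, so the class of $H$ is active. Let $O$ be the set of points of $\Omega$ within $s_j$ of $v$. For $H$ in an active class there are two possibilities.

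- If $H$ misses $O$, then $Q_H=Q\cap H$.
- Suppose $H$ meets $O$. Each $p\in Q$ lies in some member $H'$ of the class that misses $O$. Nestedness forces $H'\cap\Omega\subseteq H$, so $p\in H$. Thus $Q_H=\{p\in Q:T(p,v)\notin H\}$.

So the sets $Q_H$ from one class lie in two chains. Run Algorithm 1 on the preimages under $f_1$ and $f_2$ of all these chains and of the one-set chains $\{Q\}$, over all $v$ and all types. The number $M$ of chains does not depend on $n$. Define $g_i$ by (3), and assume the conclusions of Theorem 3.1.

*Decision losses.* By (1), $L_H(g_i)-L_H(f_i)$ is a sum over $v$, over types, and over $H'\in\{H,H^c\}$. Write $w'$ for the normal of $H'$ and $S=\{f_i\in Q_{H'}\}$. Each nonzero term equals
$$u_{H'}(v)\,\mu_v(\rho_v\mathbf 1_S)+\langle w',b_v(\rho_v\mathbf 1_S)\rangle.$$
Here $u_{H'}(v)<-s_{G+1}=-2\gamma\sqrt d$, so the term is at most $\sqrt d\,2^{-J}\mu_v(\mathcal X)$. The total is $O(2^{-J})$, uniformly in $H$.

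*Brier score.* Fix $p_0\in Q$. For every $p\in Q$,
$$\|T(p,v)-y\|^2-\|p-y\|^2\le-\|p_0-v\|^2+2\langle p_0-v,\,y-v\rangle+4\sqrt d\,s_0.$$
With $S=\{f_i\in Q\}$, this type and value of $v$ contribute at most
$$\big(-\alpha^2/4+4d\gamma+4\sqrt d\,s_0\big)\,\mu_v(\rho_v\mathbf 1_S)+2d\,2^{-J}\mu_v(\mathcal X).$$
The bracket is nonpositive, so the Brier score increases by $O(2^{-J})$.

*Agreement.* We always have $\|T(p,v)-v\|\le\alpha/2$, so the outputs are within $\alpha$ wherever $\rho_{h(x)}(x)=1$. Take $J=\lceil c\sqrt n\rceil$ and $\delta=e^{-c\sqrt n}$. With either kind of reference, $J\Lambda/n=c^2+o(1)$. For small $c$ and large $n$, the exceptional mass is at most $\eta$. Hence $R_n\le e^{-\Omega(\sqrt n)}$.

**Lower bound in case 3.** Let $s$ witness the failure of regularity, and take $\alpha\le\min\{s/2,1\}$ and $\eta\le1/4$. For $r=\tau/(4n)$ there are $p,q\in\Omega$ and members $H_1,\dots,H_k\ni p$ with $u_{H_j}(q)\ge-r$ that have no common point in $\Omega$ within $s$ of $q$. By Helly's theorem we may take $k\le d+1$.

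Use one individual with $f_1=p$ and $f_2=q$. Let $P$ be a distribution on the vertices with mean $q$. By nondegeneracy, some vertex $y_j$ has $u_{H_j}(y_j)\ge\tau$. Let $P_j$ mix $P$ with an atom of weight $1/(2n)$ at $y_j$. Then
$$\mathbb E_{P_j}u_{H_j}(y)\ge\frac\tau{4n},\qquad P_j^n\ge\tfrac12P^n.$$

Suppose the risk is below $\alpha^2/8$. Under $P$, with probability at least $1/2$ the outputs agree and have harm at most $\alpha^2/4$. On that event, (2) gives $\Pr[\|g_1-q\|\le s]\ge1/2$, and so $\sum_j\Pr[g_1\notin H_j]\ge1/2$. By (1), the expected harms under $P_1,\dots,P_k$ sum to at least $\tau/(32n)$. Therefore
$$R_n\ge\min\Big\{\frac{\alpha^2}8,\ \frac{\tau}{32(d+1)n}\Big\}.$$

**Upper bound in case 3.** We use the loss-indistinguishability argument of Gopalan et al. (2023). As $H$ ranges over all halfspaces, the sets $\{f_i\in H\}$ and their symmetric differences have bounded VC dimension. Choose one such set for each pattern on the first half of the sample. These sets and $\mathcal X$ form a family $\mathcal E$ of size $n^{O(1)}$. By (F2), with probability at least $1-1/n$, every $\{f_i\in H\}$ differs from a member of $\mathcal E$ by mass $O(\ln n/n)$.

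On the second half, compute a randomized reference with $\gamma=n^{-1/(d+2)}$, $|V|=O(\gamma^{-d})$ and $\delta=1/n$. Output $g_1=g_2=h$. Since $u_H(h)(\mathbf 1_H(f_i)-\mathbf 1_H(h))\le0$ pointwise, (1) gives
$$L_H(h)-L_H(f_i)\le\sum_v\big\langle w,\ b_v(\{f_i\in H\})-\mathbf 1_H(v)\,b_v(\mathcal X)\big\rangle=O\Big(\gamma+\frac{|V|\ln n}{\gamma n}\Big)$$
for all halfspaces $H$. Applying (7) to each coordinate gives the same bound for the Brier score. Thus $R_n=O(n^{-1/(d+2)}\ln n)$. ∎
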